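# Bilevel optimization: on the universality of optimality conditions at stable solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** If the leader's variable is one-dimensional, first-order optimality in a generic optimistic bilevel problem amounts to at most two linear inequalities. We show that this simplicity is lost in high dimensions. It is lost even at points where the follower's minimizer is unique, the active gradients are linearly independent, and the follower's Hessian has only one negative eigenvalue. For every closed convex semialgebraic cone $C$ we construct, in a dimension depending on $C$, a nonempty $C^3_s$-open set of bilevel problems. Each of them has a strict local solution of this kind at which $C$ is a linear image of a linear section of the cone of stationary gradients. In particular, in dimension 834 there is an open set of problems for which no multiplier rule with linear or semidefinite conditions is exact. If the dimension is part of the input, deciding local optimality at such points is $\Pi_2^p$-complete, even when a margin is promised.

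**Keywords** Bilevel programming · Optimality criteria · Stability · Copositivity · Spectrahedral shadows · Polynomial hierarchy

**Mathematics Subject Classification** 90C31 · 90C33 · 90C60 · 14P10

## 1 Introduction

In a bilevel problem a leader chooses $x\in\mathbb R^n$, and a follower answers with a global solution $y\in\mathbb R^m$ of

$$L(x):\quad \min_y\ g(x,y)\quad\text{s.t.}\quad h_j(x,y)\ge0,\quad j\in J,$$

where $J$ is finite. In the optimistic setting the leader solves

$$U:\quad \min_{(x,y)}\ f(x,y)\quad\text{s.t.}\quad (x,y)\in M:=\{(x,y)\mid y\in\operatorname{Argmin}L(x)\}.$$

All functions are of class $C^3$. As in [6], we require that

$$\{(x,y)\mid \|x-\bar x\|\le1,\ g(x,y)\le c,\ h_j(x,y)\ge0,\ j\in J\}\ \text{ is compact for all }\bar x,c. \tag{1}$$

Let $T_M$ be the Bouligand tangent cone of $M$ at a given point. We call

$$K_M:=\{\ell\text{ linear form}\mid \ell\ge0\text{ on }T_M\}$$

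the *stationarity cone*. If $Df\notin K_M$, the point is not a local solution of $U$. If $Df\in\operatorname{int}K_M$, it is a strict local solution. Thus, an exact first-order optimality criterion is a description of $K_M$. Our aim is to find out how complicated this cone can be at solutions which persist under all small perturbations of the data.

For $n=1$ the answer is due to Jongen and Shikhman [6]. Generically, $U$ reduces locally to a nonlinear program or to a program with complementarity constraints (MPCC), and $K_M$ is given by at most two linear inequalities. Ke, Yao, Ye and Zhang [7] used this classification to prove generic partial calmness for $n=1$, building on the approach of [17]. The case of an unconstrained scalar follower is studied in [3]. For $n\ge2$, Section 5 of [6] considers points where several Lagrange multipliers vanish. It is observed there that the resulting combinatorics depends on the number of negative eigenvalues of the follower's Hessian, and a generic description near solutions is left open.

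Several negative results are known in the worst case. Checking local optimality is NP-hard for linear bilevel problems [16]; see [15] for a scalar leader. Closest to our work, Bolte, Le, Pauwels and Vaiter [2] represent arbitrary semialgebraic functions as value functions of polynomial bilevel problems, and they prove that the global problem is $\Sigma_2^p$-hard. Their representations use lower level objectives which vanish on prescribed sets, and no stability under perturbations is asserted. Worst-case examples leave room for a simple generic theory. In nonlinear programming, for instance, local optimality is hard to check in general, but easy at nondegenerate points.

We show that in bilevel optimization the complexity survives perturbation. Consider the points from [6, Sect. 5], made precise as Type $2_n$ below. If the Hessian has no negative eigenvalue, $K_M$ is an orthant. With one negative eigenvalue the following happens.

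- In a suitable dimension, any prescribed closed convex semialgebraic cone is a linear image of a linear section of $K_M$, for all problems in a nonempty open set (Theorem 4.1). Since $K_M$ is itself closed, convex and semialgebraic at these points, no other sets can be obtained.
- For $n=m=834$ there is an open set of problems on which $K_M$ is not described by any finite collection of linear or semidefinite multiplier systems (Theorem 4.2).
- For variable $n$, deciding local optimality is $\Pi_2^p$-complete, even on instances whose answer is stable (Theorem 4.3).

Open sets meet every generic set, so no genericity assumption removes these examples.

Three ideas are borrowed. Reading off nonnegative forms from Taylor expansions at a point is inspired by Scheiderer's infinitesimal argument [11]. Encoding binary variables with one negative eigenvalue goes back to Pardalos and Vavasis [9] and Matsui [8]. Treating an inverse penalty parameter as a regular parameter is classical [4].

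Section 2 contains small examples. In Sect. 3 we compute $T_M$ at points of Type $2_n$ and carry out two constructions. The main results are stated and proved in Sect. 4, and Sect. 5 comments on intermediate dimensions.

Function spaces carry the strong $C^3_s$-topology. We write $\|v\|$ for the Euclidean norm, $[v]$ for the sum of the components of $v$, and $v_I$ for the subvector with indices in $I$. The complement of $I$ is $I^c$. A linear section of a set is its intersection with a linear subspace. A spectrahedral shadow is a linear image of the solution set of a linear matrix inequality. The cone of nonnegative forms of degree $2r$ in $k$ variables is denoted by $\mathcal P_{k,2r}$.

## 2 Guiding examples

A symmetric $n\times n$ matrix $Q$ is called *admissible* if all its principal minors are nonzero and $Q$ is strictly copositive, i.e. $d^TQd>0$ for $0\ne d\ge0$. Admissible matrices form an open set. Consider the lower level

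$$\min_y\ g_Q(x,y):=\tfrac12y^TQy-x^Ty\quad\text{s.t.}\quad y\ge0. \tag{2}$$

We use the slacks $s=y$ and the multipliers $\mu=Qy-x$ as linear coordinates, and put

$$\Gamma:=\{(s,\mu)\in\mathbb R^n_+\times\mathbb R^n_+\mid s^T\mu=0\}.$$

Since $g_Q(x,y+d)-g_Q(x,y)=\mu^Td+\frac12d^TQd$, the feasible set $M$ becomes the cone

$$T(Q):=\left\{(s,\mu)\in\Gamma\ \middle|\ \mu^Td+\tfrac12d^TQd\ge0\ \text{ for all }d\ge-s\right\}. \tag{3}$$

Its dual cone $K(Q)$ is the stationarity cone at the origin. It always contains $\mathbb R^{2n}_+$. In the examples, linear forms are written as $a^Ts+b^T\mu$.

*Example 2.1* If $Q$ is positive definite, then $T(Q)=\Gamma$ and $K(Q)=\mathbb R^{2n}_+$. The criterion $a,b\ge0$ is S-stationarity [10]. □

*Example 2.2* Let $Q=\begin{pmatrix}1&2\\2&1\end{pmatrix}$. Then $T(Q)$ consists of the points of $\Gamma$ with $\mu_2\ge s_1$ and $\mu_1\ge s_2$. Hence $K(Q)$ is given by

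$$b\ge0,\qquad a_1+b_2\ge0,\qquad a_2+b_1\ge0.$$

S-stationarity is no longer necessary, but the criterion is still polyhedral. A similar situation occurs in [6, Example 5.6]. □

*Example 2.3* The matrix

$$Q=\begin{pmatrix}1&2&2\\2&1&0\\2&0&1\end{pmatrix}$$

is admissible and has one negative eigenvalue. On the face $s_2=s_3=\mu_1=0$ of $\mathbb R^{6}_+$, minimization over $d_2,d_3\ge0$ turns (3) into

$$\max(2s_1-\mu_2,0)^2+\max(2s_1-\mu_3,0)^2\le s_1^2.$$

This convex cone has a round piece of boundary, and it is a face of $\operatorname{conv}T(Q)$. So $K(Q)$ is not polyhedral. □

The round piece in Example 2.3 arises where $y$ ties with a competing minimizer of the follower. Below we arrange many such ties at once.

## 3 Points with vanishing multipliers and their stationarity cones

### 3.1 Points of Type $2_n$

Let $m=n$, and assume (1). We say that $(\bar x,\bar y)$ is of Type $2_n$ if the conditions E1–E5 hold.

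E1: $\operatorname{Argmin}L(\bar x)=\{\bar y\}$.

E2: Exactly $n$ constraints, say $h_1,\dots,h_n$, are active, and their gradients with respect to $y$ are linearly independent.

E3: $D_yg(\bar x,\bar y)=0$, i.e. all Lagrange multipliers vanish.

By E2, we may replace $y$ by the local coordinates $s_j=h_j(x,y)$. Let $G(x,s)$ be the function $g$ in these coordinates.

E4: $B:=D_xD_s^TG(\bar x,0)$ is nonsingular.

E5: $Q:=D^2_{ss}G(\bar x,0)$ is admissible.

*Characteristic matrix: $Q$*

The matrix $Q$ is congruent to $D^2_{yy}g(\bar x,\bar y)$. The solutions in Examples 5.5 and 5.6 of [6] are of Type $2_2$. For admissible $Q$, the origin in (2) is of Type $2_n$.

**Lemma 3.1** *Let $Q^k\to Q$ be symmetric matrices.*

(a) *If $(s,\mu)\in T(Q)$, $(s',\mu')\in\Gamma$, $s'\le s$ and $\mu'\ge\mu$, then $(s',\mu')\in T(Q)$.*

(b) *Limits of points of $T(Q^k)$ belong to $T(Q)$.*

(c) *Let $Q$ be admissible. The pairs for which the inequality in (3) is strict for all $d\neq0$ are dense in $T(Q)$. Every point of $T(Q)$ is a limit of points of $T(Q^k)$.*

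*Proof* (a) If $d\ge-s'$, then $d\ge-s$, and $d_j\ge0$ whenever $\mu'_j>\mu_j$.

(b) Let $(s^k,\mu^k)\to(s,\mu)$, $d\ge-s$ and $0<\theta<1$. Then $\theta d\ge-s^k$ for large $k$. Let first $k\to\infty$ and then $\theta\to1$.

(c) Let $(s,\mu)\in T(Q)$, and let $S$ be the support of $s$. The submatrix $Q_{SS}$ is positive semidefinite by (3), hence positive definite. Increasing all $\mu_j$, $j\notin S$, therefore makes (3) strict for $d\ne0$. For such a pair, $s$ is the only solution of (2) at $x=Qs-\mu$. The solutions $s^k$ of (2) with $Q^k$ and the same $x$ are bounded by strict copositivity, so they converge to $s$. Finally, $(s^k,Q^ks^k-x)\in T(Q^k)$. □

**Lemma 3.2** *At a point of Type $2_n$, the linear isomorphism $(\xi,s)\mapsto(s,Qs+B\xi)$ maps $T_M$, written in the coordinates $(x,s)$, onto $T(Q)$. In particular, $K_M$ is linearly isomorphic to $K(Q)$.*

*Proof* Let $\bar x=0$. By (1), E1 and E2, the sets $\operatorname{Argmin}L(x)$ are nonempty for small $x$ and shrink to $\bar y$ as $x\to0$. We have

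$$G(x,s)-G(x,0)=s^TBx+\tfrac12s^TQs+O\big(\|s\|(\|s\|+\|x\|)^2\big). \tag{4}$$

Comparison with $s=0$ and strict copositivity show that minimizers satisfy $\|s\|=O(\|x\|)$.

Let $\lambda_k\downarrow0$ and $x^k/\lambda_k\to\xi$, and let $s^k$ be minimizers for $x^k$. Then $s^k/\lambda_k$ is bounded. By (4), each cluster point minimizes $s^TB\xi+\frac12s^TQs$ over $s\ge0$. Thus, the image of $T_M$ lies in $T(Q)$. It contains all pairs for which this minimizer is unique. Since $T_M$ is closed, Lemma 3.1(c) completes the proof. □

**Lemma 3.3** *Let $\mathcal Q$ be a neighborhood of an admissible matrix $Q$. Consider $U$ with lower level (2) and linear objective $f=\ell(s,\mu)$. All sufficiently $C^3_s$-close problems satisfy (1) and have a point of Type $2_n$ near the origin, with characteristic matrix in $\mathcal Q$. If $\ell\in\operatorname{int}K(Q)$, this point is a strict local solution. If $\ell\notin K(Q)$, it is not a local solution.*

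*Proof* Let the data $\tilde f,\tilde g,\tilde h_j$ be uniformly $\varepsilon$-close to the given ones, together with their derivatives up to order three. The system $y=0$, $D_yg_Q=0$ has a nonsingular Jacobian. Hence $\tilde h=0$, $D_y\tilde g=0$ has a solution $(\tilde x,\tilde y)=O(\varepsilon)$. Conditions E2–E5 hold there, with a matrix close to $Q$.

Feasible points of the follower satisfy $y_j\ge-\varepsilon$ for all $j$. Strict copositivity therefore gives

$$\tilde g(x,y)\ge c\|y\|^2-\kappa(\|x\|^2+\varepsilon)$$

at these points, with $c,\kappa>0$ independent of $\varepsilon$. This implies (1), and it confines the minimizers for $\tilde x$ to a ball of radius $O(\sqrt\varepsilon)$. The remainder in (4) is uniform in the perturbation, so E1 follows.

The isomorphism in Lemma 3.2 varies continuously with the data. By Lemma 3.1(b), positivity of $\ell$ on $T(Q)\setminus\{0\}$ is an open condition on $(\ell,Q)$. By Lemma 3.1(c), so is negativity of $\ell$ at some point of $T(Q)$. □

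### 3.2 Penalized subspaces

Both constructions start from a subspace $V=\ker E\subset\mathbb R^n$, where $E$ has full row rank. We also fix an index set $I$, an index $*\notin I$ and a linear form $c$. We write

$$t:=d_*,\qquad \tau:=\mu_*,$$

and define the symmetric matrix $P_0$ by $\frac12d^TP_0d=-t\,c(d)$. For $\omega=(P,\delta)$ with $P$ symmetric and $\delta>0$, put

$$Q_\omega:=P+\delta^{-1}E^TE,\qquad \Phi_\omega(d):=\mu^Td+\tfrac12d^TQ_\omega d,\qquad \Phi(d):=\mu^Td-t\,c(d).$$

If $P$ is positive definite on the hyperplane $t=0$, then $Q_\omega$ has at most one negative eigenvalue. This applies to $P=P_0+\varepsilon\,\mathrm{Id}$ for $\varepsilon>0$.

We let $\omega$ tend to $\omega_0:=(P_0,0)$ under the following assumptions.

F1: $V\cap\mathbb R^n_+=\{0\}$.

F2: If $d\in V$, $d_{I^c}\ge0$ and $t=0$, then $d=0$.

Put $T'(Q):=\{(s,\mu)\in T(Q)\mid s_{I^c}=0\}$ and

$$T_0:=\{(s,\mu)\in\Gamma\mid s_{I^c}=0,\ \Phi(d)\ge0\text{ for all }d\in V\text{ with }d\ge-s\}.$$

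**Lemma 3.4** *Assume F1 and F2. There is $\kappa>0$ such that the following holds for $\omega$ near $\omega_0$ with $\delta>0$, for $(s,\mu)\in\Gamma$, and for $d\ge-s$.*

(a) *If $\Phi_\omega(d)\le0$, then $\|d\|\le\kappa\|s\|$ and $\|Ed\|\le\kappa\sqrt\delta\,\|s\|$. In particular, $Q_\omega$ is strictly copositive.*

(b) *If $s_{I^c}=0$ and $t\le\tau/\kappa$, then $\Phi_\omega(d)\ge0$.*

*Moreover, limits of points of $T'(Q_\omega)$, as $\omega\to\omega_0$, belong to $T_0$.*

*Proof* Note that $\mu_jd_j\ge0$ for every $j$.

(a) From $\Phi_\omega(d)\le0$ we get $\|Ed\|^2\le\delta\|P\|\|d\|^2$. By F1 and compactness of the sphere, $\|d\|\le\kappa_1(\|\min(d,0)\|+\|Ed\|)$ with a constant $\kappa_1$. Since $\|\min(d,0)\|\le\|s\|$, the estimates follow for small $\delta$.

(b) In the same way, F2 gives $\|d\|\le\kappa_2(t+\|Ed\|)$. Hence, for suitable $\kappa$,

$$\Phi_\omega(d)\ge\tau t-\kappa(t^2+\|Ed\|^2)+\|Ed\|^2/(2\delta)\ge0.$$

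The last assertion is proved as Lemma 3.1(b), using $d\in V$ only. □

### 3.3 Cones of nonnegative forms

**Proposition 3.5** *Let $k,r\ge1$, and put*

$$p:=\binom{k+2r+2}{k}-1,\qquad n:=(k+1)(p+3)+p+2.$$

*There is a nonempty open set of admissible $n\times n$ matrices $Q$ with exactly one negative eigenvalue such that $\mathcal P_{k,2r}$ is a linear image of a linear section of $K(Q)$.*

The follower will have $p+2$ competing responses. They tie along a manifold which is close to a Veronese variety. We then read off $\mathcal P_{k,2r}$ from Taylor expansions along this manifold, which is possible also after perturbation.

*Proof* Put $D:=2r+2$, $q:=p+2$ and $I:=\{0,\dots,k\}$. The $n$ coordinates are indexed by

- the elements $i\in I$;
- two symbols $*$ and $\circ$;
- the $p$ multi-indices $\alpha\in\mathbb N^k$ of degree between $1$ and $D$;
- the pairs $(l,i)$ with $1\le l\le q$ and $i\in I$.

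We write $\nu:=\mu_\circ$ and $\zeta_{li}:=\mu_{(l,i)}$. Consider the affine space

$$\mathcal A:=\{(s,\mu)\mid s_{I^c}=0,\ \mu_I=0,\ [s_I]=1\}.$$

Replacing the constant $1$ by $[s_I]$, we identify affine functions on $\mathcal A$ with linear forms in $(s_I,\mu_{I^c})$. Our reference point $\bar a\in\mathcal A$ is given by

$$\bar s_i=\tfrac1{k+1}\ \ (i\in I),\qquad \tau=\nu=\mu_\alpha=1,\qquad \zeta=0.$$

*Step 1: equations for the Veronese variety.* On $\mathcal A$ put $u_i:=s_i-\frac1{k+1}$ for $i=1,\dots,k$. Put also $v_\alpha:=\mu_\alpha-1$ and $v_0:=1$. For each $\alpha$ choose an index $i$ with $\alpha_i>0$, and define

$$G_\alpha:=v_\alpha-u_iv_{\alpha-e_i}.$$

If $s\ge0$, then $|u_i|\le1$, and induction on the degree gives

$$|v_\alpha-u^\alpha|\le\sum_\beta|G_\beta|. \tag{5}$$

Enumerate these functions as $G_1,\dots,G_p$, and put $G_{q-1}=G_q:=-\frac12\sum_{l\le p}G_l$. All $G_l$ vanish at $\bar a$, and their sum is zero. They are affine in $s$ and in $\mu$ separately. So, on $\mathcal A$,

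$$G_l=\sum_{i\in I}s_i\Big(g_{li}+\sum_\alpha g_{li\alpha}\mu_\alpha\Big)$$

with constants $g_{li}$ and $g_{li\alpha}$.

*Step 2: the subspace.* Let $\rho_l:=l+1$, and let $\eta>0$ be small. We parametrize $V$ by the coordinates $z_{li}:=d_{(l,i)}$. With $\lambda_l:=\sum_iz_{li}$ and $\sigma:=\sum_l\lambda_l$, the other coordinates are

$$d_i=-\sum_lz_{li},\qquad t=\sum_l\rho_l\lambda_l,\qquad d_\circ=t-\sigma,\qquad d_\alpha=t-\eta\sum_{l,i}\rho_lg_{li\alpha}z_{li}.$$

We take

$$c(d):=q\sigma-\sum_l\lambda_l/\rho_l+\eta\sum_{l,i}g_{li}z_{li}.$$

Conditions F1 and F2 are immediate. For small $\eta$, $z\ge0$ implies $d_\circ,d_\alpha\ge t/2$. Hence, for $s\ge0$ with $s_{I^c}=0$, the set $\{d\in V\mid d\ge-s\}$ is the polytope

$$z\ge0,\qquad \sum_lz_{li}\le s_i\quad(i\in I).$$

Let $d^l(s)$ be its vertex with $z_{li}=s_i$ for all $i$, and with all other entries of $z$ equal to zero. On $\mathcal A$, substitution gives

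$$\frac{\Phi(d^l(s))}{\rho_l}=\psi_l+\frac1{\rho_l}\sum_i\zeta_{li}s_i, \tag{6}$$

where

$$\psi_l:=\psi-\frac{\nu-1}{\rho_l}-\eta G_l,\qquad \psi:=\tau+\nu+\sum_\alpha\mu_\alpha-q.$$

At $\bar a$ we have

$$\Phi=(qt-\sigma)(1-\sigma)+\sum_{l<l'}\frac{(\rho_l-\rho_{l'})^2}{\rho_l\rho_{l'}}\lambda_l\lambda_{l'}+\eta\,\Phi_1(z).$$

Here $\Phi_1$ is a polynomial which does not depend on $\eta$. By (6), it vanishes at $0$ and at the vertices $\bar d^l:=d^l(\bar s)$.

The first two terms are nonnegative on the polytope, and their sum vanishes exactly at these $q+1$ points. Near $0$ the sum is at least a positive multiple of $\sigma$. Near $\bar d^l$ it is at least a positive multiple of $(1-\sigma)+\sum_{l'\ne l}\lambda_{l'}$. So it dominates a positive multiple of the distance to the $q+1$ points. Since $\Phi_1$ is Lipschitz on the polytope, we can fix $\eta>0$ such that, at $\bar a$ and for some $\gamma>0$,

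$$\Phi(d)\ge\gamma\operatorname{dist}\big(d,\{0,\bar d^1,\dots,\bar d^q\}\big)\qquad\text{for all }d\in V,\ d\ge-\bar s. \tag{7}$$

*Step 3: local description of $T(Q_\omega)$.* The set $A_l$ of constraints active at $\bar d^l$ consists of $I$ and the pairs $(l',i)$ with $l'\ne l$. The map $d\mapsto d_{A_l}$ is an isomorphism from $V$ onto $\mathbb R^{A_l}$. Hence the columns of $E$ outside $A_l$ form a nonsingular square matrix. It follows that the linear system in $(d,\pi)$

$$d_j=-s_j\ \ (j\in A_l),\qquad (\mu+Pd+E^T\pi)_j=0\ \ (j\notin A_l),\qquad Ed=\delta\pi \tag{8}$$

is nonsingular at $\omega_0$. Its solution is analytic in $(s,\mu,\omega)$ for $\omega$ in a full neighborhood of $\omega_0$, including $\delta\le0$. In terms of this solution, put

$$W_l:=\mu^Td+\tfrac12d^TPd+\tfrac\delta2\|\pi\|^2.$$

For $\delta>0$ this equals $\Phi_\omega(d)$. At $\omega_0$ it equals $\Phi(d^l(s))$.

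At $(\bar a,\omega_0)$, the numbers $(\mu+Pd+E^T\pi)_j$, $j\in A_l$, are the partial derivatives of $\Phi|_V$ at $\bar d^l$ in the coordinates $d_{A_l}$. By (7), they are positive.

We claim that for $(s,\mu)\in\mathcal A$ near $\bar a$, and for $\omega$ near $\omega_0$ with $\delta>0$,

$$(s,\mu)\in T(Q_\omega)\iff \zeta\ge0\ \text{ and }\ W_1,\dots,W_q\ge0. \tag{9}$$

The solution of (8) satisfies $d\ge-s$, which proves "$\Rightarrow$". Suppose that "$\Leftarrow$" fails along a sequence tending to $(\bar a,\omega_0)$. By Lemma 3.4(a), $\Phi_\omega$ has minimizers $d$ on $\{d\ge-s\}$. Their values are negative, and a subsequence of them converges to a point of $V$ at which $\Phi\le0$. By (7) and Lemma 3.4(b), this limit is some $\bar d^l$.

The constraints outside $A_l$ are then eventually inactive. So $\pi:=Ed/\delta$ satisfies the second group of equations in (8). These equations determine $\pi$, which therefore converges to its value at $(\bar a,\omega_0)$. Consequently, the multipliers of the constraints in $A_l$ are eventually positive, and all these constraints are active. Thus $d$ solves (8), and $\Phi_\omega(d)=W_l\ge0$. This contradiction proves (9).

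*Step 4: a supporting form which is flat along the ties.* In this step $\omega=\omega_0$. The linear map

$$(\psi,\nu-1,G_1,\dots,G_p)\mapsto(\psi_1,\dots,\psi_q) \tag{10}$$

is invertible. Indeed, $\psi_{q-1}-\psi_q$ determines $\nu-1$. Then $\sum_l\psi_l$ determines $\psi$, and the $G_l$ follow.

Put $w:=(W,\zeta)$. The equations of Step 1 are triangular in $v$. Together with (6) and (10), this shows that $(u,w)$ are local coordinates on $\mathcal A$ centered at $\bar a$. On the manifold $w=0$ we have $v_\alpha=u^\alpha$.

Let $\Omega\subset\mathcal A$ be defined by $s\ge0$ and $w\ge0$. Because $\sum_lG_l=0$, the function

$$\ell_0:=\frac1q\sum_l\psi_l+2[\zeta]$$

is affine. By (6), on $\Omega$ we have $|\psi_l|\le[w]$ and $\ell_0\ge[w]/(q(q+1))$. By (5) and (10), there is a constant $\kappa$ with $|v_\alpha-u^\alpha|\le\kappa[w]$ on all of $\Omega$. Hence, for a sufficiently large $R$,

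$$\ell_*:=\sum_{i=1}^kv_{De_i}+R\,\ell_0\ \ge\ \sum_{i=1}^ku_i^D+[w]\qquad\text{on }\Omega. \tag{11}$$

On the manifold $w=0$, equality holds in (11).

The linear form $\ell_*+[\mu_I]$ is positive at all nonzero points of $T_0$ outside the ray through $\bar a$. To see this, let $(s,\mu)\in T_0$. If $s_I=0$, it suffices to note that all coefficients of $\mu$ in this form are positive. Otherwise, normalize $[s_I]=1$. By complementarity, $\Phi(d^l(s))$ does not depend on $\mu_I$. Setting $\mu_I$ to zero thus gives a point of $\Omega$. By (11), $\ell_*$ is positive there unless $u=0$ and $w=0$, which characterizes $\bar a$.

*Step 5: perturbation.* For $\omega$ near $\omega_0$, the functions $(u,w)$ are still coordinates near $\bar a$. Their inverse $X_\omega(u,w)$ is defined on a fixed box around $0$ and is analytic in $(u,w,\omega)$.

For a linear form $\ell$ on $\mathbb R^{2n}$, let $j_\omega\ell$ be the Taylor polynomial of degree $D$ of $\ell(X_\omega(u,0))$ at $u=0$. Let $\Lambda$ be the span of $[s_I]$ and the $v_\alpha$. The map $j_{\omega_0}$ sends these forms to the monomials. So, for $\omega$ near $\omega_0$, the map $j_\omega$ is an isomorphism from $\Lambda$ onto the polynomials of degree at most $D$.

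Adding a small element of $\Lambda$ to $\ell_*+[\mu_I]$, we obtain a form $\ell_\omega$ with

$$j_\omega\ell_\omega=\sum_iu_i^D,\qquad \ell_\omega\to\ell_*+[\mu_I]\quad\text{as }\omega\to\omega_0.$$

By (11), all partial derivatives of $\ell_*\circ X_{\omega_0}$ with respect to $w$ are at least $1$ at the origin. The Taylor remainders in $u$ are uniform in $\omega$. Hence there is a fixed smaller box $\mathcal B$ such that, for $\omega$ near $\omega_0$,

$$\ell_\omega(X_\omega(u,w))\ge\tfrac12\sum_iu_i^D+\tfrac12[w]\qquad\text{for }(u,w)\in\mathcal B,\ w\ge0. \tag{12}$$

Choose an open neighborhood $\mathcal U$ of $\bar a$ in $\mathcal A$ on which $s_I>0$, such that (9) holds on $\mathcal U$ and $\mathcal U\subset X_\omega(\mathcal B)$ for all relevant $\omega$ near $\omega_0$. Let $\widehat{\mathcal U}$ be the set of positive multiples of points of $\mathcal U$. Since $s_I>0$ forces $\mu_I=0$ on $\Gamma$, the set $\widehat{\mathcal U}$ meets $\Gamma\cap\{s_{I^c}=0\}$ in a relatively open subset. Step 4 and the last assertion of Lemma 3.4 give, for $\omega$ near $\omega_0$ with $\delta>0$,

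$$\ell_\omega>0\quad\text{on the compact set }\ \{(s,\mu)\in T'(Q_\omega)\setminus\widehat{\mathcal U}\mid \|(s,\mu)\|=1\}. \tag{13}$$

Fix such an $\omega$, so close to $\omega_0$ that also $X_\omega(0,0)\in\mathcal U$. Let $\mathcal L$ be the space of forms $\ell$ for which $j_\omega\ell$ has no terms of degree less than $2r$. Let $\Pi\ell$ be the part of degree $2r$ of $j_\omega\ell$. We show that

$$\Pi\big(K(Q_\omega)\cap\mathcal L\big)=\mathcal P_{k,2r}. \tag{14}$$

By (9), $X_\omega(u,0)\in T(Q_\omega)$ for small $u$. This proves "$\subset$".

Conversely, let $F\in\mathcal P_{k,2r}$, and take $\ell_F\in\Lambda$ with $j_\omega\ell_F=F$. For some constant $\kappa$,

$$\ell_F(X_\omega(u,w))\ge F(u)-\kappa\Big(\sum_iu_i^D+[w]\Big)\qquad\text{for }(u,w)\in\mathcal B,\ w\ge0.$$

By (9), (12) and (13), the form $\ell:=\ell_F+R'\ell_\omega$ is nonnegative on $T'(Q_\omega)$ for large $R'$. It does not involve $s_{I^c}$. By Lemma 3.1(a), it is therefore nonnegative on $T(Q_\omega)$. Since $D>2r$, we have $\ell\in\mathcal L$ and $\Pi\ell=F$. This proves (14).

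Finally, fix a small $\delta>0$. Let $P$ range over the matrices near $P_0$ which are positive definite on $t=0$ and for which no principal minor of $Q_\omega$ vanishes. This is a nonempty open set. Each $Q_\omega$ is admissible by Lemma 3.4(a), and it has at most one negative eigenvalue. It is not positive definite, because $T(Q_\omega)\ne\Gamma$ by (9). □

### 3.4 Quantified formulas

Let $\varphi(u,v)$ be a Boolean formula in conjunctive normal form with at most three literals per clause, where $u\in\{0,1\}^k$ and $k\ge1$. Deciding the sentence $\forall u\,\exists v\ \varphi(u,v)$ is $\Pi_2^p$-complete [13, 14].

**Proposition 3.6** *From $\varphi$ one can compute in polynomial time a rational admissible matrix $Q$ with exactly one negative eigenvalue, a rational linear form $\ell$, and a rational $\gamma>0$ with the following properties. If the sentence is true, then*

(Y) *$\ell(s,\mu)\ge\gamma([s]+[\mu])$ on $T(Q)$.*

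*If it is false, then*

(N) *$\ell(s,\mu)\le-\gamma([s]+[\mu])$ at some nonzero point of $T(Q)$.*

*Proof* Number the Boolean variables $1,\dots,N-1$, starting with $u$, and add a variable $N$ which occurs in no clause. Put

$$a_j:=3^{j-1-N},\qquad \eta:=9^{-N}/(32k),\qquad I:=\{1,\dots,k\}\times\{0,1\}.$$

*Step 1: the subspace.* Take real variables $t$, $b_j$, $X_{ij}$ ($1\le i<j\le N$) and $\sigma_\iota$ ($\iota\in I$), subject to the equation

$$\sigma:=\sum_{\iota\in I}\sigma_\iota=\tfrac t2+\sum_ja_jb_j.$$

Consider the homogeneous inequalities

$$\sigma_\iota\ge0,\qquad 0\le b_j\le t,\qquad 0\le X_{ij}\le t,\qquad X_{ij}\ge b_i+b_j-t, \tag{15}$$

$$\sigma_{i1}-\sigma_{i0}\le b_i,\qquad \sigma_{i0}-\sigma_{i1}\le t-b_i\qquad(i\le k). \tag{16}$$

For each clause, require in addition that the sum of its literals is at least $t$. Here a positive literal is read as $b_j$ and a negative one as $t-b_j$.

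Let $V$ consist of the vectors $d$ with coordinates $d_\iota=-\sigma_\iota$, $d_*=t$, $d_\circ=t-\sigma$, and one further coordinate for the slack of each inequality. Denote the set of slack indices by $S$, and write $\nu:=\mu_\circ$. For $d\in V$, the condition $d_{I^c}\ge0$ is equivalent to our inequalities. It implies

$$t/2\le\sigma\le t,\qquad |d_j|\le2t\ \text{ for all }j.$$

Put $c(d):=3\sigma-w$, where

$$w:=\tfrac t4+\sum_j(a_j+a_j^2)b_j+2\sum_{i<j}a_ia_jX_{ij}.$$

Let $t>0$ and $\beta:=b/t$. From (15) we get

$$X_{ij}/t-\beta_i\beta_j\ge-\min\{\beta_i\beta_j,(1-\beta_i)(1-\beta_j)\}\ge-\beta_j(1-\beta_j).$$

Since $a_j-2\sum_{i<j}a_i=3^{-N}$, it follows that

$$tw-\sigma^2\ge9^{-N}t^2\sum_j\beta_j(1-\beta_j). \tag{17}$$

If $\beta$ is binary and $X_{ij}=t\beta_i\beta_j$, then $tw=\sigma^2$.

*Step 2: the matrix.* Compute a rational $E$ with kernel $V$. By Hoffman's bound [5], in the form of [12, Theorem 10.5], we can compute a rational $H\ge1$ of polynomial size with the following property. Whenever $s\ge0$ and $d\ge-s$, there is $d'\in V$ with $d'\ge-s$ and $\|d-d'\|\le H\|Ed\|$.

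From now on, let $\mu^*$ have the components $\tau=2-\eta$ and $\nu=1$, and zeros elsewhere. Let $\Phi^*$ be the function $\Phi$ for $\mu=\mu^*$. Choose a rational $L\ge\max(1,\|P_0\|)$ of polynomial size which is a Lipschitz constant of $\Phi^*$ on the ball of radius $8n$. Put

$$\gamma_0:=\frac\eta{2n},\qquad \chi:=\frac{\gamma_0}{2LH},\qquad Q_0:=P_0+\frac L{\chi^2}E^TE,\qquad Q:=Q_0+\varepsilon\,\mathrm{Id}.$$

Here $1/\varepsilon\ge16n/\eta$ is an integer of polynomial size such that all entries of $Q_0/\varepsilon$ are even integers.

All principal minors of $Q/\varepsilon$ are odd, hence nonzero. We have $V\cap\mathbb R^n_+=\{0\}$, because $\sigma=0$ forces $t=0$ there. So $d\ge0$ implies $\|d\|\le H\|Ed\|$, and then $d^TQ_0d\ge0$. Thus $Q$ is admissible.

By Sect. 3.2, $Q$ has at most one negative eigenvalue. Take $d\in V$ with $t=1$, $b=0$, $X=0$ and a single nonzero $\sigma_\iota=\frac12$. Then $d^TQd\le-\frac52+4n\varepsilon<0$, so there is exactly one.

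We define $\gamma:=\eta/44$ and

$$\ell:=\tau+\tfrac\nu4+2[\mu_S]+[\mu_I]+[s_{I^c}]-\big(\tfrac94-\tfrac\eta2\big)[s_I].$$

*Step 3: true sentences.* Let $(s,\mu)\in T(Q)$ with $[s_I]=1$. Put $u_i=1$ if $s_{i1}\ge s_{i0}$, and $u_i=0$ otherwise. Choose $v$ such that $\varphi(u,v)$ holds. Complete $(u,v)$ to a binary vector $\beta$ by taking $\beta_N=1$ if $\nu\ge1$, and $\beta_N=0$ otherwise.

The number $\theta:=\frac12+\sum_ja_j\beta_j$ exceeds $\frac34$ exactly if $\beta_N=1$. Hence

$$(\nu-1)\theta\ge\tfrac34(\nu-1).$$

The choice $t=1/\theta$, $b=t\beta$, $X_{ij}=t\beta_i\beta_j$, $\sigma_\iota=s_\iota$ defines $d\in V$ with $d\ge-s$, $\sigma=1$ and $w=\theta$. Insert it in (3) and divide by $t\le2$. Since $\mu_I^Td_I=0$, we obtain

$$0\le\tau+\nu-3-(\nu-1)\theta+2[\mu_S]+4n\varepsilon\le\tau+\tfrac\nu4-\tfrac94+2[\mu_S]+\tfrac\eta4.$$

By homogeneity, $\ell\ge\frac\eta4[s_I]$ on $T(Q)$; for $s_I=0$ this is trivial. Consequently,

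$$[s]+[\mu]\le4\ell+10[s_I]\le44\,\ell/\eta,$$

which is (Y).

*Step 4: false sentences.* Let $u^*$ be such that no $v$ satisfies $\varphi(u^*,v)$. Let $s^*$ have the entries $1/k$ at the indices $(i,u_i^*)$, and zeros elsewhere. Then $\ell(s^*,\mu^*)=-\eta/2$ and $[s^*]+[\mu^*]<4$. To obtain (N), it remains to prove $(s^*,\mu^*)\in T(Q)$.

First let $0\ne d\in V$ with $d\ge-s^*$. Then $\sigma\le1$ and $0<t\le2$, and

$$\Phi^*(d)=(3t-\sigma)(1-\sigma)+(tw-\sigma^2)-\eta t.$$

The first two terms are nonnegative. We show that one of them is at least $2\eta t$.

If $1-\sigma\ge\frac1{2k}$, this holds for the first term. Otherwise, $t>\frac12$ and $\sigma_{iu_i^*}>\frac1{2k}$ for all $i\le k$. By (16), $\beta_i$ has distance more than $\frac1{4k}$ from $1-u_i^*$. If every $\beta_j$ had distance less than $\frac1{4k}$ from $\{0,1\}$, rounding would produce a satisfying assignment $(u^*,v)$. Hence $\beta_j(1-\beta_j)\ge\frac1{8k}$ for some $j$, and (17) gives the bound for the second term.

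Thus, for all $d\in V$ with $d\ge-s^*$,

$$\Phi^*(d)\ge\eta t\ge\gamma_0\|d\|,\qquad \|d\|\le4n. \tag{18}$$

Now let $d\ge-s^*$ be arbitrary. If $\|Ed\|>\chi\|d\|$, then $d^TQd\ge0$, and also $d^T\mu^*\ge0$. Otherwise, Hoffman's bound provides $d'\in V$ with $d'\ge-s^*$ and

$$\|d-d'\|\le\gamma_0\|d\|/(2L)\le\|d\|/2.$$

Then $\|d\|\le2\|d'\|\le8n$, and (18) yields $\Phi^*(d)\ge\gamma_0\|d'\|-\gamma_0\|d\|/2\ge0$. Since $Q-P_0$ is positive definite, the inequality in (3) holds in both cases. □

## 4 Main results

At a point of Type $2_n$ the cone $K_M$ is closed and convex. By Lemma 3.2 and quantifier elimination, it is semialgebraic. Our first theorem says that, up to linear sections and images, every such cone occurs stably.

**Theorem 4.1** (Stable universality) *For every closed convex semialgebraic cone $C$ there are an integer $n$ and a nonempty $C^3_s$-open set of data $(f,g,h_j,\,j\in J)$, with $m=|J|=n$ and satisfying (1), with the following property. Each of these bilevel problems has a strict local solution of Type $2_n$ at which*

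(i) *$D^2_{yy}g$ has exactly one negative eigenvalue, and*

(ii) *$C$ is a linear image of a linear section of $K_M$.*

*The section and the linear map depend on the data. For $C=\mathcal P_{k,2r}$, one may take the dimension $n$ from Proposition 3.5.*

*Proof* We first reduce $C$ to a cone of nonnegative forms. Let $Z$ be the intersection of the dual cone of $C$ with the closed unit ball. Then $a\in C$ if and only if $a^Tz\ge0$ for all $z\in Z$.

A closed semialgebraic set is a finite union of sets $\{z\mid p_{ij}(z)\ge0\text{ for all }j\}$ with polynomials $p_{ij}$ [1, Theorem 2.7.2]. Hence $Z$ is the projection of the compact algebraic set

$$Y:=\bigcup_i\{(z,z')\mid p_{ij}(z)=(z'_j)^2\text{ for all }j\}.$$

Let $\varrho$ be the distance to $Y$, and let $H_0\ge0$ be a polynomial with zero set $Y$. By the Łojasiewicz inequality [1, Theorem 2.6.6], some power $\varrho^N$ is the product of $H_0$ and a continuous semialgebraic function. Such a function has polynomial growth [1, Proposition 2.6.2]. So there is a polynomial $H$ which vanishes on $Y$ and satisfies $\varrho^N\le H$ everywhere. With one more variable $w$, put

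$$F_{a,R}(z,z',w):=w^{2N-2}\,a^Tz+R\,\big(H(z,z')+w^{2N}\big).$$

If $a\in C$, then $a^Tz\ge-\|a\|\varrho$. Since $w^{2N-2}\varrho\le w^{2N}+\varrho^N$, we get $F_{a,\|a\|}\ge0$. Conversely, suppose that $F_{a,R}\ge0$ for some $R$. Take $(z,z')\in Y$, divide by $w^{2N-2}$ and let $w\to0$. This gives $a^Tz\ge0$, so $a\in C$.

The map $(a,R)\mapsto F_{a,R}$ is linear and injective. Homogenizing to a common even degree, we see that $C$ is a linear image of a linear section of some $\mathcal P_{k,2r}$.

Now take the open set $\mathcal Q$ of matrices from Proposition 3.5. For each $Q\in\mathcal Q$, the cone $C$ is a linear image of a linear section of $K(Q)$. Fix $Q\in\mathcal Q$ and any $\ell\in\operatorname{int}K(Q)$. Lemmas 3.2 and 3.3 provide the required open set of data. □

A multiplier rule accepts $Df$ if there are multipliers satisfying a certain system. Suppose that this system is a finite disjunction of linear equations, linear inequalities and linear matrix inequalities in $Df$ and the multipliers. Its size and its coefficients may depend arbitrarily on the lower level and on the point. Then the accepted gradients form a finite union of spectrahedral shadows. This covers Karush–Kuhn–Tucker conditions of smooth reformulations, as well as S-, M- and C-stationarity of MPCC reformulations.

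**Theorem 4.2** (No exact semidefinite multiplier rule) *For $n=m=|J|=834$ there is a nonempty $C^3_s$-open set of bilevel problems, each having a strict local solution of Type $2_n$ with the following property. For every finite union $\mathcal R$ of spectrahedral shadows, the symmetric difference of $\mathcal R$ and $K_M$ has interior points.*

Thus, every such rule rejects an open set of gradients for which the point is a strict local solution, or accepts an open set of gradients for which it is not a local solution.

*Proof* By [11, Corollary 4.25], the cone $\mathcal P_{3,6}$ is not a spectrahedral shadow. The class of shadows is closed under linear sections, linear images, closures, and convex hulls of finite unions; see the introduction of [11]. For $k=r=3$, Proposition 3.5 gives $p=164$ and $n=834$. By Theorem 4.1, $K_M$ is not a shadow on an open set of data in this dimension.

Suppose that the symmetric difference has no interior point. Let $\mathcal R_1,\dots,\mathcal R_l$ be those shadows in the union which have interior points. They are convex and $K_M$ is closed, so they lie in $K_M$. The remaining shadows lie in finitely many hyperplanes. Hence $\mathcal R_1\cup\dots\cup\mathcal R_l$ is dense in $\operatorname{int}K_M$, which is nonempty. Then $K_M$ is the closed convex hull of this union, and therefore a shadow. This is a contradiction. □

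Theorem 4.2 does not cover rules which involve products of multipliers. The next result applies to criteria of any form.

**Theorem 4.3** (Complexity of stable local optimality) *Let the input consist of an admissible rational matrix $Q$ with exactly one negative eigenvalue, a rational linear form $\ell$, and a rational $\gamma>0$, all encoded in binary. Assume that (Y) or (N) of Proposition 3.6 is promised to hold. Then deciding whether the origin is a local solution of $U$, with objective $\ell$ and lower level (2), is $\Pi_2^p$-complete. For each such input, the answer is the same at the nearby point of Type $2_n$ of every sufficiently $C^3_s$-close problem.*

*Proof* Since $M=T(Q)$ is a cone, the origin is a local solution in case (Y), and it is not in case (N). Hardness follows from Proposition 3.6, and stability from Lemma 3.3.

For membership, consider the statement that $T(Q)$ contains a rational point of polynomial size with $\ell<0$. It is false in case (Y). In case (N), normalize the given point by $[s]+[\mu]=1$. Round $s$ down and $\mu$ up to a grid whose mesh is small compared with $\gamma/(n\|\ell\|)$. Zero entries are preserved, so the rounded point lies in $T(Q)$ by Lemma 3.1(a). It still satisfies $\ell<0$.

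Finally, membership of a rational point in $T(Q)$ is in coNP. Indeed, (2) has a solution, and its nonzero components solve a linear system whose matrix is a nonsingular principal submatrix of $Q$. If the given $s$ is not optimal, this solution is a certificate of polynomial size. Hence the above statement is in $\Sigma_2^p$. □

*Remark 4.1* In Theorem 4.3 the follower's solution at $\bar x=0$ is known and unique. The difficulty lies entirely in deciding which nearby Karush–Kuhn–Tucker points of the follower are global minimizers. Unless the polynomial hierarchy collapses, no criterion which can be checked in NP or in coNP separates (Y) from (N). □

*Remark 4.2* The number of negative eigenvalues in Theorems 4.1 and 4.3 cannot be lowered. If an admissible $Q$ has none, then $K(Q)=\mathbb R^{2n}_+$ by Example 2.1, and stationarity is decided by $2n$ sign tests. □

*Remark 4.3* Suppose that $T_M$ is a linear image of the linearized cone of a nonlinear program, or of the piecewise linearized cone of an MPCC. Then $K_M$ is polyhedral. By Theorem 4.2, a local reduction of this kind, which exists generically for $n=1$ by [6, Theorems 4.1 and 4.2], fails on an open set of problems in dimension 834. Auxiliary variables do not help, whatever their number. □

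## 5 Towards intermediate dimensions

For $n\le2$ the cone $T(Q)$ is a finite union of closed semialgebraic cones lying in planes. Each of these is a finite union of sectors and rays, so $K(Q)$ is polyhedral. By Example 2.3, polyhedrality at points of Type $2_n$ first fails for $n=3$.

Consequently, the least $n$ for which $K(Q)$ fails to be a spectrahedral shadow on an open set of admissible matrices lies between $3$ and $834$. We have not determined it, and we made no attempt to economize on variables in Proposition 3.5.

Our results do not exclude a generic description of $M$ near solutions in which the matrix $Q$ remains a free parameter. Lemma 3.2 is a first-order statement of this kind. They show that, when the dimension is unrestricted, the optimality criteria attached to any such description must be able to express every closed convex semialgebraic cone.
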